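# Acquisition Races among Identical Agents: Unique Symmetric Equilibrium under Secrecy, and Large Races with Leaderboards

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ identical agents race through $M$ ordered locks before a deadline. Each controls a Poisson clock at linear cost, overtaking is allowed, and prizes depend on the finishing order. When progress is secret, we prove that there is exactly one symmetric Nash equilibrium among all randomized, history-dependent strategies, and that it consists of $M$ time thresholds. This holds for every $N$ and $M$, and for all nonnegative prizes that are continuous in time, nonincreasing in time and rank, and not flat in rank. The proof counts sign changes and does not need Lasry–Lions monotonicity, which can fail. We then let $N$ grow, with prizes given by a fixed nondegenerate function that is Lipschitz in the rank quantile. All equilibria, symmetric or not, have the same limit as the secret race if agents learn a coarse rank at their own contacts. The same is true under every information structure that contains an asymptotically accurate leaderboard, including full information, provided the rates have a positive floor that tends to zero. An example shows that private messages without a leaderboard can sustain a different outcome.

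## I. Introduction

Kavitha, Maheshwari and Altman [1] introduced lock acquisition games in which agents control Poisson clocks without seeing each other's progress. They found time-threshold equilibria for two agents and at most two locks. They asked about more agents, more locks and uniqueness, and they observed that such games fill the range between no information and full information. Singh and Kavitha [2] treated any number of agents and locks, with uniqueness in a reduced game of thresholds. In both papers an agent that loses the first lock can win nothing. The contest is therefore settled at that lock, and the later locks form a one-agent problem.

We study the race in which competition lasts until the final lock. Whether a slow agent should give up now depends on when its rivals give up at every other lock, so all the thresholds are coupled. We ask whether this race has a determinate outcome, and whether the outcome depends on what the agents are told. For identical agents we obtain three answers.

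1. Under secrecy the symmetric equilibrium is unique, for any number of agents, locks and rank-order prizes (Theorem 3).
2. In large races with Lipschitz prizes, secrecy, the success flags of [1] and full information all give the same limit, in every equilibrium (Theorems 5 and 6). The last case extends to a leaderboard supplemented by arbitrary private signals. It requires a vanishing positive floor on the rates.
3. Asymmetric information without a leaderboard can change the limit, even with such a floor (Theorem 7).

Multi-stage races with public progress go back to Harris and Vickers [3]. Song and Zhao [4] and Kocourek [5] study private breakthroughs and their disclosure in races between two firms. Nutz and Zhang [6] solve a rank-order race with one Poisson stage and observed arrivals. Bayraktar, Cvitanić and Zhang [7] treat Brownian progress at quadratic cost. They obtain uniqueness from an explicit formula for identical players and purely rank-based prizes, and in general from a monotonicity condition of Lasry–Lions type [8]. Monotonicity is also the usual route to convergence of closed-loop equilibria to a deterministic limit, for diffusions [9] and for finite state spaces [10]. In our race it already fails with three agents and two equal prizes.

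Our substitute is the classical fact that exponential smoothing cannot create sign changes [11]. We carry the sign pattern of the difference between two equilibria forward through the population and backward through the values. It returns with its signs reversed, which a finite pattern cannot do. The same argument gives a feedback form of the equilibrium, akin to Leahy's principle of optimal myopia [12]. This feedback rule lets us handle arbitrary private signals without computing any beliefs.

## II. Problem Description

There are $N\ge2$ agents, $M\ge1$ locks that must be contacted in order, and a deadline $T<\infty$. A lock stays open after someone has contacted it. Let $X^i_t$ be the number of locks held by agent $i$, and let $F^N_k(t)$ be the fraction of agents with $X^i_t\ge k$.

**Actions:** An agent holding $k-1$ locks chooses the intensity $a\in[0,\beta_k]$ of its next contact, where $\beta_k>0$. In the game with *floor* $\varepsilon$ it must choose $a\in[\varepsilon,\beta_k]$.

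**Rewards/Costs:** The rate $a$ at lock $k$ costs $\nu_ka$ per unit time, where $\nu_k>0$. The $r$-th agent to contact lock $M$ receives $w_r(t)$ if it does so at time $t\le T$. Agents who do not finish receive nothing.

**Information structure:** A *history* consists of a random seed, drawn at time 0, and all contacts so far. Agent $i$ observes a subfiltration $\mathcal G^i$ of the history filtration that includes its own contacts. Three cases have names.

- *Secrecy.* An agent sees only its own contacts and a private seed. The private seeds are independent.
- *Rank flags.* In addition, the ranks at each lock are divided into at most $B$ intervals, and an agent learns at each contact which interval contains its rank at that lock. The flags of [1] correspond to the intervals $\{1\}$ and $\{2,\dots,N\}$.
- *Leaderboard of accuracy $\alpha$.* Each agent has a $\mathcal G^i$-predictable estimate $\hat x^i_t$ with $\max_k|\hat x^i_{t,k}-F_k^N(t-)|\le\alpha$ on every history. The filtrations are otherwise arbitrary.

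**Strategy:** A strategy is a $\mathcal G^i$-predictable rate. In the first two cases this amounts to choosing a new open loop control at each own contact, as in [1]. The threshold strategy $\Gamma(\theta_1,\dots,\theta_M)$ attempts lock $k$ at rate $\beta_k$ before time $\theta_k$, and at rate 0 afterwards.

**Game Formulation:** Each agent maximizes expected prize minus expected cost, and we study Nash equilibria (NE). For fixed $N$ we assume:

**(P)** The $w_r$ are continuous and nonincreasing, $w_1\ge\dots\ge w_N\ge0$, and $w_1(t)>w_N(t)$ whenever $w_1(t)>0$.

If each rival has independently finished by time $t$ with probability $u$, the expected prize for finishing at $t$ is
$$R(t,u)=\sum_{r=1}^N w_r(t)\binom{N-1}{r-1}u^{r-1}(1-u)^{N-r}.\tag{1}$$
This is strictly decreasing in $u$ unless it vanishes identically in $u$. It therefore satisfies:

**(A)** $R:[0,T]\times[0,1]\to[0,\infty)$ is continuous, nonincreasing in each argument and $L$-Lipschitz in $u$ for some $L>0$. For each $t$, the equation $R(t,u)=\nu_M$ has at most one solution.

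In a *large race* we instead fix any $R$ satisfying (A), set $w_r(t)=R(t,(r-1)/N)$, and let $N\to\infty$.

Throughout, $\|\cdot\|$ is the supremum norm and
$$\beta=\max_k\beta_k,\qquad \underline\nu=\min_k\nu_k,\qquad \kappa=e^{-\beta T},\qquad c=\tfrac12\kappa\,\underline\nu\min_k\beta_k .$$

## III. Secret Race

### A. Best response against a given prize curve

Let $h\ge0$ be continuous and nonincreasing on $[s,T]$. Define $V_M=h$ and
$$V_{k-1}(t)=\int_t^T\beta_ke^{-\beta_k(u-t)}\big(V_k(u)-\nu_k\big)^+du,\qquad p_k=V_k-\nu_k-V_{k-1}.\tag{2}$$
Let $\theta_k$ be the first time in $[s,T]$ at which $V_k\le\nu_k$, or $T$ if there is none.

Let $\mathcal X=\{x:1\ge x_1\ge\dots\ge x_M\ge0\}$. A *flow from $(s,x)$* is a Lipschitz map $G:[s,T]\to\mathcal X$ with $G(s)=x$ and
$$0\le\dot G_k\le\beta_k(G_{k-1}-G_k),\qquad G_0\equiv1.$$
Lock $k$ *runs* on a set of times if the upper bound is attained a.e. there. It *rests* if $\dot G_k=0$ a.e. there. Any strategy generates a flow $G_k(t)=P(X_t\ge k)$.

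**Theorem 1. [Best response]**

(i) The $V_k$ are continuous and nonincreasing, $V_{k-1}\le(1-\kappa)(V_k-\nu_k)^+$, and $p_k$ has the sign of $V_k-\nu_k$. For $k<M$,
$$\dot V_k\le-c\quad\text{wherever }V_k\ge\underline\nu/2.\tag{3}$$

(ii) Suppose an agent holds $j<M$ locks at time $s$ and is paid $h(t)$ for finishing at $t$. Whatever its information, a strategy with flow $G$ earns $V_j(s)-\ell(G;V)$, where
$$\ell(G;V)=\sum_k\int_s^T\big[\beta_kp_k^+(G_{k-1}-G_k)-p_k\dot G_k\big]dt.$$
Each integrand is nonnegative, and $\Gamma(\theta_1,\dots,\theta_M)$ has $\ell=0$.

**Proof:** If $V_k$ is nonincreasing, (2) gives the bound on $V_{k-1}$. Hence $p_k\ge\kappa(V_k-\nu_k)$ where $V_k>\nu_k$, and $p_k=V_k-\nu_k$ elsewhere. Differentiating (2) gives
$$\dot V_{k-1}=-\beta_kp_k^+\le-\kappa\beta_kV_{k-1}.$$
Downward induction proves (i).

Let $\tau_M$ be the finishing time and let $u=t_1\wedge\tau_M$, with $t_1\in[s,T]$. By Dynkin's formula,
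$$E\big[V_{X_u}(u)-\text{cost on }[s,u]\big]=V_j(s)-E\int_s^u\sum_k1_{\{X_t=k-1\}}(\beta_kp_k^+-a_tp_k)\,dt.\tag{4}$$
Taking $t_1=T$ gives (ii). ∎

### B. Comparison of flows

Fix $R$ satisfying (A). The *values* $V=V^F$ of a flow $F$ are given by (2) with $h(t)=R(t,F_M(t))$. Lock $k$ is *optimal along $F$* if it runs on $\{V_k>\nu_k\}$ and rests on $\{V_k<\nu_k\}$.

An optimal lock runs before $\theta_k$ and rests after it. For $k<M$ this follows from (3). For $k=M$, suppose $V_M(t)=V_M(t')=\nu_M$ with $t<t'$. Monotonicity gives $R(t',F_M(t))=\nu_M$, so $F_M(t)=F_M(t')$ by (A).

A *$k$-solution* is a flow along which locks $k+1,\dots,M$ are optimal. Its restriction to any $[t,T]$ is again a $k$-solution. An *equilibrium flow* is a 0-solution, or equivalently a flow with $\ell(F;V^F)=0$.

**Theorem 2. [Comparison]** Assume (A). Let $0\le k<M$, and let $F,F'$ be $k$-solutions from the same $(s,x)$, with values $V,V'$.

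(i) If $F_k\ge F'_k$ on $[s,T]$, then $V_k\le V'_k$ on $[s,T]$.

(ii) There is a constant $K$, depending only on $M,T,L$ and the rates and costs, such that
$$\max_{j\ge k}\|F_j-F'_j\|+\max_j\|V_j-V'_j\|\le K\|F_k-F'_k\|.$$

**Proof:** See Appendix A. ∎

Extra entrants at lock $k$ can discourage agents at later locks, and this can raise some prizes. Part (i) says that the net effect never favours a holder of $k$ locks.

### C. Nash Equilibrium

**Theorem 3. [Nash Equilibrium]**

(i) Under (A) there is exactly one equilibrium flow from each $(s,x)$.

(ii) Under (P), the secret race has exactly one symmetric NE, up to changes on $dt\otimes P$-null sets. It is $\Gamma(\theta_1,\dots,\theta_M)$, where $\theta_1\le\dots\le\theta_M$ are the thresholds of the equilibrium flow from $(0,0)$ for the function (1).

**Proof:** Uniqueness in (i) is Theorem 2(ii) with $k=0$. Existence is Lemma 2 in Appendix A.

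For (ii), let all rivals use a strategy with flow $F$. The agents' contact processes are independent, so the expected prize for finishing at $t$ is $R(t,F_M(t))$. By Theorem 1, the strategy is a best response to itself exactly when $\ell(F;V^F)=0$, that is, when $F$ is the equilibrium flow.

The threshold strategy generates this flow. Conversely, since $\dot F_k=E[a_t1_{\{X_t=k-1\}}]$, any strategy that generates it uses $\beta_k$ before $\theta_k$ and 0 afterwards, almost everywhere. The thresholds are ordered because $V_k>0$ implies $V_{k+1}>\nu_{k+1}$. ∎

**Remarks:** a) With identical agents, the games of [1] and [2] reduce to $M=1$, with $w_1(t)$ the value of continuing alone after the first lock.

b) The Lasry–Lions condition would require $\int(V_M-V_M')\,d(F_M-F'_M)\le0$. This holds when $R$ is convex and independent of time, as for a single constant prize. For three agents and two unit prizes, however, $R=1-u^2$. If $F_M\ne F_M'$ and $F_M(T)=F'_M(T)$, the integral equals $\frac12\int(F_M-F'_M)^2d(F_M+F'_M)>0$.

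c) Asymmetric NE can exist for fixed $N$. Take $N=M=2$, one unit prize, $T=\beta_2=1$, $\nu_1=1/4$ and $\nu_2=1/2$. Against a silent rival, $V_1(0)=(1-e^{-1})/2>\nu_1$, so the best response is active. Against that best response, $V_1(0)\to1/8$ as $\beta_1\to\infty$, so silence is optimal for large $\beta_1$.

### D. Feedback form of the equilibrium

From each $(t,x)$ there is a unique $k$-solution in which $F_1,\dots,F_k$ are constant (Lemma 2). Call it the *frozen $k$-solution*, write $V^\circ$ for its values, and put
$$g_k(t,x)=V_k^\circ(t)-\nu_k .$$
Thus $g_k$ is the net value of contacting lock $k$ now, if nobody will ever contact it again. In particular $g_M(t,x)=R(t,x_M)-\nu_M$.

**Theorem 4. [Last-entrant rule]** Under (A) the $g_k$ are continuous. A flow $F$ is an equilibrium flow if and only if every lock $k$ runs on $\{t:g_k(t,F(t))>0\}$ and rests on $\{t:g_k(t,F(t))<0\}$.

**Proof:** See Appendix A. ∎

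## IV. Large Races with Information

Fix $R$ satisfying (A). Let $F^*$ be the equilibrium flow from $(0,0)$, with thresholds $\theta^*$ and value $v^*=V_0(0)$. A sequence of strategy profiles *has the secret limit* if $\|F^N-F^*\|\to0$ in probability and the agents' payoffs tend to $v^*$, uniformly over agents.

### A. Rank flags

**Theorem 5. [Rank flags]** Fix $B$, and consider large races with rank flags, whose intervals may depend on $N$. Every sequence of $o(1)$-NE, symmetric or not, has the secret limit. The profiles in which all agents use $\Gamma(\theta^*)$ form such a sequence.

**Proof:** See Appendix B. ∎

The case $B=1$ is secrecy itself.

### B. Leaderboards and full information

With a leaderboard, one contact can change the behaviour of the whole population. Private signals may also give the agents different forecasts. Neither effect survives in the limit.

**Theorem 6. [Leaderboard]** Let $\alpha_N\to0$ and $0<\varepsilon_N\to0$. For each $N$, take any information structure with a leaderboard of accuracy $\alpha_N$, and any NE of the large race with floor $\varepsilon_N$. This sequence has the secret limit.

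**Proof:** See Appendix B. ∎

**Remarks:** a) The equilibria may be asymmetric, history dependent and correlated by a mediator. The floor is a tremble in the sense of Selten [13], and it may vanish arbitrarily fast.

b) The floor cannot be zero, because threats then create other NE, as in [14]. Consider the race of Theorem 7 below under full information. The profile in which nobody starts, and any contact makes everybody run at full rate, is an NE for large $N$, by estimate (12) in Appendix B.

c) Equilibria exist whenever the leaderboard is exact. The dynamic programming equations for a symmetric profile that depends only on $(t,X^i,F^N)$ form a finite-dimensional backward differential inclusion. Its right side is upper semicontinuous with linear growth, and it is convex-valued because the equations are affine in the rates. It therefore has a solution with measurable maximizing rates [15]. Additional information is useless against such a profile.

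### C. Private messages without a leaderboard

**Theorem 7. [Private messages]** There is a two-lock large race satisfying (A), with $F_1^*(T)\ge1/3$, that has the following property. For all large $N$ there are an information structure and an NE with floor $N^{-3}$ in which $F_1^N(T)\le1/10$ with probability at least $1-N^{-2}$.

**Proof:** See Appendix B. ∎

In the construction a mediator invites a few agents to compete, and answers any uninvited entry by inviting everybody. Each newly invited agent believes that it is alone, so it willingly carries out the punishment. Mediation in dynamic games is studied in [16], and the idea that privacy can support collusion appears in [17].

## V. Extensions and Future Work

Our agents are identical, whereas [1] and [2] allow different rates. We do not determine the equilibria for fixed $N$ when flags and overtaking are both present. The large-race results exclude prizes that jump at a rank quantile, and prizes concentrated on a bounded number of winners. It would be useful to treat these cases, to obtain a convergence rate in Theorem 6, and to decide whether a leaderboard with a fixed delay suffices.

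## Conclusions

Among identical agents, the secret race with overtaking has a unique symmetric equilibrium, and it is of threshold type. In large races satisfying (A), the same thresholds describe every equilibrium with rank flags and, with a vanishing floor, every equilibrium with a leaderboard. The two ends of the information range considered in [1] thus agree in the limit, while some asymmetric structures between them do not.

## Appendix A: Proofs Related to the Secret Race

A *word* is a finite, possibly empty, string $e_1\dots e_n$ of alternating signs. Let $f$ be a function on an interval, or a finite sequence, and let $\lambda\ge0$. Write $S_\lambda(f)$ for the set of words that have *witnesses* $t_1<\dots<t_n$ with $e_if(t_i)>\lambda$. Write $-S$ for the words of $S$ with all signs reversed.

**Lemma 1.** Let $f$ be continuous on $[s,u]$ and let $\mu>0$. If $\dot y=\mu(f-y)$ and $y(s)=0$, then $S_\lambda(y)\subseteq S_\lambda(f)$. The same holds if $-\dot y=\mu(f-y)$ and $y(u)=0$. In particular $\|y\|\le\|f\|$.

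**Proof:** Take witnesses $t_i$ for $y$ and put $t_0=s$. The function $e^{\mu t}(e_iy(t)-\lambda)$ is nonpositive at $t_{i-1}$ and positive at $t_i$. Its derivative $\mu e^{\mu t}(e_if(t)-\lambda)$ is therefore positive somewhere in $(t_{i-1},t_i)$. The second case follows by reversing time. ∎

**Proof of Theorem 2:** Put $D_j=F_j-F'_j$ and $U_j=V_j-V'_j$. For $k<j<M$ put $d_j=\theta_j-\theta'_j$. Let $d_k$ be an auxiliary number, to be chosen in Step 4. Write $d^j=(d_k,\dots,d_j)$ and $d=d^{M-1}$. When lock $j$ is under discussion, $b$ denotes $\theta_j\wedge\theta'_j$.

*Step 1 (flows).* For $k<j<M$ and $\lambda,\eta\ge0$, we claim
$$S_\lambda(D_{j-1})\subseteq S_\eta(d^{j-1})\ \Longrightarrow\ S_{\lambda+\beta\eta}(D_j)\subseteq S_\eta(d^j).$$
On $[s,b]$ we have $\dot D_j=\beta_j(D_{j-1}-D_j)$ and $D_j(s)=0$. So $S_\lambda(D_j|_{[s,b]})\subseteq S_\eta(d^{j-1})$ by Lemma 1. On $[b,T]$ the function $D_j$ moves monotonically, in the direction of the sign of $d_j$, by at most $\beta|d_j|$. Take a word in $S_{\lambda+\beta\eta}(D_j)$.

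If $|d_j|\le\eta$, any witness in $[b,T]$ of sign $e$ forces $eD_j(b)>\lambda$. There is thus at most one such witness, and at level $\lambda$ it can be replaced by $b$.

If $|d_j|>\eta$, let $e$ be the sign of $d_j$. A witness in $[b,T]$ of sign $e$ must be the last one. A witness there of sign $-e$ must be the first in $[b,T]$, and it can be replaced by $b$. So the word belongs to $S_\lambda(D_j|_{[s,b]})$, except possibly for a final letter $e$, which $d_j$ supplies. This proves the claim. We also obtain
$$\|D_j\|\le\|D_{j-1}\|+\beta|d_j|.\tag{5}$$

*Step 2 (values).* For $k<j<M$, we claim
$$S_\eta(d^{j-1})\subseteq S_{c\eta}(U_{j-1})\ \Longrightarrow\ S_\eta(d^j)\subseteq S_{c\eta}(U_j).$$
The function $Z=(V_j-\nu_j)^+-(V'_j-\nu_j)^+$ lies between 0 and $U_j$. Also $-\dot U_{j-1}=\beta_j(Z-U_{j-1})$ and $U_{j-1}(T)=0$. Hence, for every $\lambda$ and in fact for every $1\le j\le M$,
$$S_\lambda(U_{j-1})\subseteq S_\lambda(Z)\subseteq S_\lambda(U_j).\tag{6}$$
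It remains to treat a word whose last letter is witnessed by $d_j$. By symmetry suppose $d_j>\eta$. Then $Z\ge0$ on $[b,T]$, and (3) gives
$$Z(b)=V_j(b)-\nu_j\ge cd_j>c\eta.$$
The rest of the word lies in $S_{c\eta}(Z)$, and it is empty or ends with a minus sign. Its witnesses therefore precede $b$, and we append $b$.

*Step 3 (the prize reverses signs).* We claim that $-S_{L\lambda}(U_{M-1})\subseteq S_\lambda(D_{M-1})$. By (6), and since $R$ is nonincreasing and $L$-Lipschitz in $u$,
$$-S_{L\lambda}(U_{M-1})\subseteq-S_{L\lambda}(U_M)\subseteq S_\lambda(D_M).$$
Suppose by symmetry that $b=\theta_M'\le\theta_M$. On $[b,\theta_M)$ we have $R(t,F_M)>\nu_M\ge R(t,F'_M)$. So $D_M$ is negative and nondecreasing there, and it is constant afterwards. Thus on $[b,T]$ it stays between $D_M(b)$ and 0, and a witness there can be replaced by $b$. Lemma 1 on $[s,b]$ gives $S_\lambda(D_M)\subseteq S_\lambda(D_{M-1})$. This proves the claim, and also $\|D_M\|\le\|D_{M-1}\|$.

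*Step 4 (closing the loop).* Suppose that
$$S_\lambda(D_k)\subseteq S_{\eta'}(d^k),\qquad S_\eta(d^k)\subseteq S_{c\eta}(U_k),\qquad \eta'\le\eta,\qquad\lambda+M\beta\eta'\le c\eta/L.\tag{7}$$
Steps 2, 3 and 1 then give
$$-S_\eta(d)\subseteq-S_{c\eta}(U_{M-1})\subseteq S_{c\eta/L}(D_{M-1})\subseteq S_{\eta'}(d).$$
So if $S_\eta(d)$ contains a word of length $n\ge1$, then $S_{\eta'}(d)$ contains both words of that length. Their first witnesses differ. Placing the earlier of these two witnesses in front of the other word shows that $S_{\eta'}(d)$ contains a word of length $n+1$.

For (i), suppose that $D_k\ge0$ and that $U_k>0$ somewhere. Then (7) holds with $d_k=1$ and $\lambda=\eta=\eta'=0$. The finite sequence $d$ would have words of every length, which is impossible.

For (ii), take $d_k=0$, $\lambda=\|D_k\|$ and $\zeta=\min\{1,c/(2LM\beta)\}$. Then (7) holds whenever $\eta\ge2L\lambda/c$ and $\eta'=\zeta\eta$. If some $|d_j|$ exceeded $2L\lambda/(c\zeta^M)$, we could lengthen a one-letter word $M$ times. But $d$ has at most $M$ entries. Hence $|d_j|\le2L\lambda/(c\zeta^M)$ for all $j$. The result follows from (5), Step 3 and $\|U_j\|\le\|U_M\|\le L\|D_M\|$. ∎

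From now on, paths that start after time 0 are extended to the left as constants.

**Lemma 2.** For $0\le k\le M$ there is a unique frozen $k$-solution from each $(s,x)$. It and its values depend continuously on $(s,x)$.

**Proof:** The case $k=M$ is trivial. For $k<M$, uniqueness is Theorem 2(ii).

For existence, take $\vartheta\in[s,T]^{M-1-k}$. Let each lock $j$ with $k<j<M$ run until $\vartheta_j$ and then rest. Let $\hat F_M$ be the path obtained by running lock $M$ throughout. Define $F_M$ by stopping $\hat F_M$ when $R(t,\hat F_M(t))\le\nu_M$ first holds. Then lock $M$ is optimal, and
$$(V_M-\nu_M)^+=(R(\cdot,\hat F_M)-\nu_M)^+.$$
So the $V_j$ with $j<M$ are continuous in $\vartheta$. By (3), so are their thresholds. Brouwer's theorem gives a $\vartheta$ equal to its own thresholds.

For continuity, let $(s_n,x_n)\to(s,x)$. The solutions are uniformly Lipschitz. Along any uniformly convergent subsequence the values converge uniformly. Running on $\{V_j>\nu_j\}$ and resting on $\{V_j<\nu_j\}$ pass to the limit, since these sets are relatively open. Uniqueness identifies the limit. ∎

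**Lemma 3.** Let $1\le k\le M$, let $F$ be a $k$-solution on $[s,T]$, and put $\sigma=\min\{t\ge s:F_k(t)=F_k(T)\}$. In (a)–(c), $g_k$ is evaluated at $(t,F(t))$.

(a) $V_k-\nu_k\le g_k$, with equality for $t\ge\sigma$.

(b) If lock $k$ rests on $\{g_k<-\gamma\}$ for some $\gamma\ge0$, and $\sigma>s$, then $V_k(\sigma)\ge\nu_k-\gamma$.

(c) Lock $k$ is optimal if and only if it runs on $\{g_k>0\}$ and rests on $\{g_k<0\}$. In that case $V_k-\nu_k$ has the sign of $g_k$.

(d) If $k<M$, then $g_k+\nu_k\le g_{k+1}^+$ on $[0,T]\times\mathcal X$.

**Proof:** (a) This is trivial for $k=M$. Otherwise apply Theorem 2 to $F|_{[t,T]}$ and the frozen $k$-solution from $(t,F(t))$.

(b) $F_k$ increases in every left neighbourhood of $\sigma$. So $g_k(\sigma,F(\sigma))\ge-\gamma$ by continuity, and (a) applies.

(c) Suppose lock $k$ is optimal. Where $V_k>\nu_k$ we have $g_k>0$ by (a). Where $V_k\le\nu_k$ we have $t\ge\sigma$, so equality holds in (a). Thus the signs agree and the rule is obeyed. Conversely, suppose the rule is obeyed. By (a), the lock runs on $\{V_k>\nu_k\}$. By (b) with $\gamma=0$, we have $V_k\ge\nu_k$ on $[s,\sigma)$, so the lock rests on $\{V_k<\nu_k\}$.

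(d) The frozen $k$-solution is a $(k+1)$-solution. Combine $V_k^\circ\le(V^\circ_{k+1}-\nu_{k+1})^+$ with (a) for lock $k+1$. ∎

**Proof of Theorem 4:** Continuity is Lemma 2. Every flow is an $M$-solution, so we can apply Lemma 3(c) for $k=M,M-1,\dots,1$. ∎

## Appendix B: Proofs Related to Large Races

**Proof of Theorem 5:** Let $\xi^i$ consist of agent $i$'s private seed and $M$ unit exponential variables that drive its clock. Its $k$-th contact time is a function of $\xi^i$ and its earlier flags. Its flag at a contact at time $t$ is $\phi_k(F_k^N(t-))$, where $\phi_k$ is a step function with at most $B$ steps.

We build an auxiliary system lock by lock, with the same $\xi^i$ and the same strategies. In it the flag is $\phi_k(\bar F_k(t))$, where $\bar F_k(t)$ is the *expected* fraction of auxiliary agents that have contacted lock $k$ by time $t$. The auxiliary agents are independent, and $\bar F$ is a flow. Let $r_N$ be the largest deviation of their empirical fractions from $\bar F$. At each time the variances are at most $1/N$. Since the fractions are monotone and $\bar F$ is uniformly Lipschitz, $Er_N\to0$.

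Now let one agent in the true system deviate arbitrarily. Let $f_k$ be the fraction of agents that either are the deviator, or have different contact times or flags in the two systems at some lock $l\le k$. Then $f_0=1/N$ and
$$\|F^N_k-\bar F_k\|\le f_{k-1}+r_N.$$
An agent not counted in $f_{k-1}$ gets a different flag at lock $k$ only if, at its contact time, $\bar F_k$ is within $f_{k-1}+r_N$ of a jump of $\phi_k$. For each jump these times form an interval of $\bar F_k$-mass at most $2(f_{k-1}+r_N)$. Therefore
$$f_k\le f_{k-1}+2B(f_{k-1}+2r_N).$$
It follows that $\|F^N-\bar F\|\le C(r_N+1/N)$ for every unilateral deviation, with $C$ depending only on $B$ and $M$.

Every strategy thus earns, up to a uniform $o(1)$, what it would earn against the prize curve $R(\cdot,\bar F_M)$. By Theorem 1, each agent in an $o(1)$-NE earns $V_0^{\bar F}(0)+o(1)$ and has $\ell=o(1)$. Averaging over agents gives $\ell(EF^N;V^{\bar F})\to0$.

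Any subsequence has a further subsequence along which $\bar F$ and $EF^N$ converge uniformly to one flow $F$, with weak-$*$ convergence of the derivatives. Then $\ell(F;V^F)=0$, so $F=F^*$. Finally, if all agents use $\Gamma(\theta^*)$, then $\bar F=F^*$ and $\ell=0$, so no deviation gains more than $o(1)$. ∎

**Proof of Theorem 6:** We show, backward in time, that every agent follows the last-entrant rule up to a vanishing tolerance. Let $\bar V_j(t,x)$ be the value $V_j(t)$ of the equilibrium flow from $(t,x)$. It is continuous by Lemma 2. Constants in $O(\cdot)$ depend only on the data of the race.

Because the floor is positive, all profiles induce equivalent laws. Changing the rates on a $dt\otimes P$-null set therefore changes no law. Once a property of the rates is proved almost everywhere, we choose versions that have it on every history, and compute continuation payoffs from those versions.

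*Step 1 (a test for the rates).* Fix an agent $i$ and a history at time $t$ at which it holds $k-1$ locks. Let $J$ be its continuation payoff given the *whole* history. Let $J^+$ be the same quantity after adding a contact by $i$ at time $t$, including the prize if $k=M$. Put $\Delta=J^+-\nu_k-J$.

By Dynkin's formula for the continuation payoff, a deviation to $\tilde a$ gains $\tilde E\int(\tilde a-a^i)\Delta\,dt$, where $\tilde E$ is expectation under the deviation. Apply this to $a^i+\lambda(\tilde a-a^i)$ and let $\lambda\downarrow0$. At an NE we obtain
$$E\int_0^T(\tilde a-a^i)\Delta\,dt\le0.\tag{8}$$
The agent can also switch to the floor after time $t$ on any $\mathcal G^i_t$-event, and prizes are nonnegative. Hence
$$E[J\mid\mathcal G^i_t]\ge-\varepsilon_NT\max_j\nu_j.\tag{9}$$

Let $I$ be a closed time interval and let $C\subseteq I\times\mathcal X$ be compact. A *test sequence* is a sequence of agents and histories as above, along a subsequence of $N$, whose times lie in $I$ and whose times and states converge to a point of $C$. We claim:

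- **(T1)** If $\liminf\Delta>0$ along every test sequence, then for large $N$ all agents at lock $k$ use $\beta_k$ whenever $(t,F^N(t-))\in C$.
- **(T2)** If $\limsup(J^+-\nu_k)<0$ along every test sequence, then for large $N$ they use $\varepsilon_N$ there.

Here "at lock $k$" means holding $k-1$ locks. Let $A$ be the set on which agent $i$ is at lock $k$ and $(t,x)\in C$ for some $x$ within $\alpha_N$ of $\hat x^i_t$. This set is $\mathcal G^i$-predictable and contains the set named in the claims. On $A$ the true state is within $2\alpha_N$ of $C$.

By compactness there is $m>0$ such that, for all large $N$ and all $i$, we have $\Delta\ge m$ on $A$ in case (T1), and $J^+-\nu_k\le-m$ on $A$ in case (T2). Taking $\tilde a=\beta_k$ on $A$ and $\tilde a=a^i$ elsewhere in (8) proves (T1). Taking instead $\tilde a=\varepsilon_N$ on $A$, and using (9), gives
$$0\ge(m-o(1))\,E\int1_A(a^i-\varepsilon_N)\,dt,$$
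which proves (T2).

*Step 2 (the rule and its consequences).* Say that $\mathrm{Rule}(I,\gamma)$ holds if, for all large $N$, all $t\in I$ and all $k$, every agent at lock $k$ uses

- the rate $\beta_k$ when $g_k(t,F^N(t-))\ge\gamma$;
- the rate $\varepsilon_N$ when $g_k(t,F^N(t-))\le-\gamma$.

$\mathrm{Rule}(I)$ means that this holds for every $\gamma>0$.

After any history, $F_k^N$ is the sum of a $\beta$-Lipschitz compensator and a martingale of variance at most $\beta T/N$. So, after histories whose times and states tend to $(t,x)$, the continuations of $F^N$ are tight, and their limit laws are carried by flows from $(t,x)$. Under $\mathrm{Rule}(I,\gamma)$, lock $k$ of such a *limit flow* runs on $I\cap\{g_k>\gamma\}$ and rests on $I\cap\{g_k<-\gamma\}$.

Suppose $\mathrm{Rule}([t_1,T])$ holds. By Theorem 4, every limit flow is an equilibrium flow on $[t_1,T]$. Start from histories at $t_1$ with convergent states, and apply (4) on $[t_1,T]$ with the values of the limiting flow. The actual prize curve converges to $V_M$. Since $p_k$ has the sign of $g_k$, the rule makes the loss tend to zero by bounded convergence. By compactness, uniformly over histories at time $t_1$,
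$$\text{a holder of }j<M\text{ locks has continuation payoff }\bar V_j(t_1,F^N(t_1))+o(1).\tag{10}$$

The theorem therefore follows from $\mathrm{Rule}([0,T])$. The statement $\mathrm{Rule}(\{T\})$ concerns a null set. So it suffices to find $\delta>0$, independent of $t_1$, such that $\mathrm{Rule}([t_1,T])$ implies $\mathrm{Rule}(I)$ for $I=[(t_1-\delta)^+,t_1]$. Assume $\mathrm{Rule}([t_1,T])$ from now on, and put
$$\rho=\frac{c}{c+K\beta},\qquad\gamma_0=\min\Big\{\frac{\underline\nu}4,\frac{\rho c}{8\beta}\Big\}.$$

*Step 3 (the last lock).* For $k=M$ we have $J^+-\nu_M=g_M$. The prize can only fall, the expected cost is $\nu_M$ times the probability of finishing, and that probability is at most $1-\kappa$. Hence $J\le(1-\kappa)g_M^+$. By (T1) and (T2), lock $M$ obeys the rule with every tolerance.

*Step 4 (tolerance $\gamma_0$).* During $I$ an agent makes a contact with probability at most $\beta\delta$, and limit flows move by at most $\beta\delta$. By (10), along any test sequence with limit $(t,x)$,
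$$|J-\bar V_{k-1}(t,x)|+|J^+-\bar V_k(t,x)|\le\omega(\delta)+o(1).$$
Here $\omega(\delta)\to0$ as $\delta\to0$, uniformly in $t_1$. The continuous functions $\bar V_k-\nu_k$ and $\bar V_k-\nu_k-\bar V_{k-1}$ have the sign of $g_k$. They are therefore bounded away from zero on $\{|g_k|\ge\gamma_0\}$. For small $\delta$, (T1) and (T2) give $\mathrm{Rule}(I,\gamma_0)$.

We also take $\delta$ so small that each $g_j$ varies by less than $\underline\nu/4$ along any flow over a time $\delta$.

*Step 5 (payoffs near indifference).* Suppose $\mathrm{Rule}(I,\gamma)$ holds with $\gamma\le\gamma_0$. Let $k<M$, and take a test sequence with limit $(t,x)$, where $g:=g_k(t,x)\in[-\gamma,\gamma]$. Pass to a subsequence along which the continuations converge in law, both with and without the added contact. The two limit laws may differ. Write $E^+$ and $E^0$ for their expectations, and let $F$ be a limit flow under either law, with values $V$.

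By Lemma 3(d), $g_j(t,x)\ge3\underline\nu/4$ for all $j>k$. So $g_j>\gamma$ on $[t,t_1]$ along every flow from $(t,x)$, and these locks run there along $F$. Since $F$ is an equilibrium flow on $[t_1,T]$, Lemma 3(c) gives $V_j(t_1)>\nu_j$. Hence $V_j>\nu_j$ on $[t,t_1]$, and $F$ is a $k$-solution on all of $[t,T]$.

Let $\sigma$ be as in Lemma 3. If $\sigma>t$, then $V_k(t)\le\nu_k+\gamma$ and $V_k(\sigma)\ge\nu_k-\gamma$. So (3) gives $\sigma-t\le2\gamma/c$. Let $V^\circ$ be the values of the frozen $k$-solution from $(t,x)$. By Theorem 2(ii),
$$\max_j\|V_j-V_j^\circ\|\le K\beta(\sigma-t)=O(\gamma).\tag{11}$$

We claim that
$$J^+=E^+V_k(t)+O(\delta\gamma)+o(1),\qquad J\le E^0V_{k-1}(t)+O(\delta\gamma)+o(1).$$
Some care is needed, because the population may react to the agent's own later contacts. We therefore apply (4) with the deterministic values $V^\circ$, up to $u=t_1\wedge\tau_M$. By (10), an agent that starts with $j\in\{k-1,k\}$ locks earns
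$$V_j^\circ(t)-\text{loss}+EY+o(1),\qquad Y=\bar V_{X_u}(u,F^N(u))-V^\circ_{X_u}(u).$$

The loss is nonnegative. For $j=k$ it is $o(1)$: the agent uses full rates until $t_1$ with probability tending to one, and $V_l^\circ>\nu_l$ on $[t,t_1]$ for all $l>k$, by Lemma 3(c).

Along $F$ we have $\bar V_l(t_1,F(t_1))=V_l(t_1)$ for all $l$, and $\bar V_M(u,F(u))=V_M(u)$ for all $u$. So (11) bounds $|Y|$ by $O(\gamma)$ plus a term that tends to zero in probability, whatever the agent's contacts are. With probability at least $1-\beta\delta$ it makes no contact before $t_1$. Hence
$$EY=E\big[(V_j-V_j^\circ)(t_1)\big]+O(\delta\gamma)+o(1),$$
where the expectation on the right is under the relevant limit law. Finally, $V_j-V^\circ_j$ has derivative $O(\gamma)$ by (2) and (11), so $t_1$ can be replaced by $t$. This proves the claim.

The implied constants do not depend on $\gamma$, $\delta$ or $t_1$. We now fix $\delta$ so that both $O(\delta\gamma)$ errors in the claim are at most $\rho\gamma/16$.

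*Step 6 (halving the tolerance).* First let $-\gamma\le g\le-\rho\gamma/8$. By Lemma 3(a) and Step 5,
$$\limsup(J^+-\nu_k)\le-\rho\gamma/16.$$
By (T2) and $\mathrm{Rule}(I,\gamma)$, agents at lock $k$ use the floor whenever $t\in I$ and $g_k\le-\rho\gamma/8$, for large $N$.

Now let $\gamma/2\le g\le\gamma$. Every limit flow satisfies
$$V_k(t)-\nu_k\ge c(\sigma-t)-\rho\gamma/8,\qquad V_k(t)-\nu_k\ge g-K\beta(\sigma-t).$$
The second inequality is (11). For $\sigma>t$, the first follows from (3) and Lemma 3(b) with the improved tolerance. For $\sigma=t$ it follows from the second.

Weighting the two inequalities by $1-\rho$ and $\rho$ eliminates $\sigma$ and gives $V_k(t)-\nu_k\ge3\rho\gamma/8$. Moreover, $V_k-\nu_k$ starts at no more than $\gamma$ and falls at rate at least $c$ while positive. So (2) gives $V_{k-1}(t)\le\beta\gamma^2/c\le\rho\gamma/8$. By Step 5,
$$\liminf\Delta\ge\Big(\frac38-\frac18-\frac2{16}\Big)\rho\gamma>0.$$
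Now (T1) gives $\mathrm{Rule}(I,\gamma/2)$. Iterating gives $\mathrm{Rule}(I)$, and finitely many such intervals cover $[0,T]$. ∎

**Proof of Theorem 7:** Take $M=2$, $T=\beta_2=\nu_2=1$ and $R(t,u)=3-u$. Put $q=1-e^{-1}$ and $\nu_1=2q-q^2/4$. The rate $\beta_1$ will be large.

In what follows, a contact at lock 2 influences nobody's behaviour. Since the prize is nonincreasing and exceeds $\nu_2$, full rate at lock 2 is optimal. Let $G(u)$ be the expected number of rivals finished by time $u$, divided by $N$. Holding lock 1 at time $t$ is then worth
$$v(t;G)=\int_t^1e^{-(u-t)}(2-G(u))\,du,\qquad -2\le\partial_tv\le-e^{-1}.$$

If at most a fraction $y$ ever holds lock 1, then $G(u)\le y(1-e^{-u})$, so
$$v(t;G)\ge2q-yq^2/2-2t.$$
If $F_1^*(1)<1/3$, then $\theta_1^*<1/\beta_1$. For $\beta_1>24/q^2$ the bound gives $V_1(\theta_1^*)>\nu_1$, a contradiction. Hence $F_1^*(1)\ge1/3$.

In the other direction, suppose each rival holds lock 1 by time $t+z$ with probability at least $1-z'$. Then $G(u)\ge1-e^{-(u-t)}-z-z'-1/N$, so
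$$v(t;G)\le2q-q^2/2+z+z'+1/N.\tag{12}$$

*Constants.* Let $\theta^0\in(0,1)$ solve $v(\theta^0;0)=\nu_1$, and put $\bar t=q^2/20$. The lower bound above shows that $\bar t<\theta^0$. Let $\underline G(u)=(1-e^{-(u-\bar t)^+})/60$. Since $v(\theta^0;\underline G)<\nu_1$, we can choose $\bar t<\bar s<\theta^1<\theta^0$ with $v(\bar s;\underline G)<\nu_1$.

Choose an integer $n$ with $1/n<\min\{\bar t,\theta^1-\bar s,q^2/32\}$. Then choose $\beta_1>24/q^2$ with $e^{-\beta_1/n}<q^2/16$. Put $s_m=m\bar s/n$ for $0\le m\le n$.

*Information.* A hidden fair coin is tossed.

- On heads, a uniformly random set of $\lfloor N/10\rfloor$ agents is invited at time $s_0=0$.
- On tails, one uniformly random agent is invited at a uniformly random $s_m$ with $m\ge1$.
- In either case, if an agent contacts lock 1 while uninvited, all remaining agents are invited at the next grid time, if there is one.

An agent observes only its own contacts and the time of its own first invitation.

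*Strategies.* Lock 2 is attempted at full rate. At lock 1, an uninvited agent uses the floor $\varepsilon=N^{-3}$. An agent invited at $s_m$ uses $\beta_1$ until $\vartheta_m$ and the floor afterwards, where $\vartheta\in Q=[\bar t,1]\times[\theta^1,1]^n$.

The probability that any contact is made at the floor rate is at most $N^{-2}$. This gives the stated bound on $F^N_1(1)$. It remains to choose $\vartheta$ so that the profile is an NE.

*Invited agents.* An agent invited at $s_m$ while holding no lock influences nobody and receives no further news. It faces a fixed function $G_m$, which is continuous in $\vartheta$. Its value $W$ satisfies
$$-\dot W=\max_{a\in[\varepsilon,\beta_1]}ap,\qquad p=v(\cdot;G_m)-\nu_1-W,\qquad W(1)=0.$$
At any zero of $p$ we have $\dot p=\partial_tv<0$. So the best response is a threshold, and it depends continuously on $G_m$. After the threshold $W=O(\varepsilon)$, so $v\le\nu_1+O(\varepsilon)$ there.

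For $m=0$, the lower bound with $y=1/10$ gives $v(\bar t;G_0)\ge\nu_1+q^2/10-o(1)$. So the threshold exceeds $\bar t$.

For $m\ge1$, an invitation from the tails draw has probability $1/(2nN)$, while floor contacts have probability at most $N^{-2}$. Hence $G_m=o(1)$, and the threshold exceeds $\theta^1$.

For large $N$ the best response thus maps $Q$ continuously into itself. Let $\vartheta$ be a fixed point.

*Uninvited agents.* Consider a contact at lock 1 at time $t$ by an uninvited agent.

If $t<\bar s$, all rivals are invited by time $t+1/n$. Each then holds lock 1 by time $t+2/n$ with probability at least $1-e^{-\beta_1/n}$. By (12), $v\le\nu_1-q^2/8+o(1)$.

If $t\ge\bar s$, the agent assigns probability at least $1/3$ to heads, for large $N$. On heads, an expected fraction of at least $1/20-o(1)$ holds lock 1 by time $\bar t$. So $G\ge\underline G-o(1)$, and $v\le v(\bar s;\underline G)+o(1)$.

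In both cases the contact is worth less than $\nu_1$ by a margin independent of $t$ and of large $N$. Continuing without a contact is worth at least $-O(\varepsilon)$. The floor therefore maximizes the agent's dynamic programming equation whenever it is uninvited, and the profile is an NE. ∎
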